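# Locally Constant Slopes are not Needed: Knowledge Matrices as Germ Invariants beyond ReLU

Claude

*Autonomous unpublished manuscript*

## Abstract

Armenta (2026) showed that the knowledge matrix of a feedforward network depends only on the germ of the network function, provided the slopes $f(z)/z$ are locally constant. Among continuous activations this means the leaky-ReLU family, and whether any determination by the function survives outside that family was left open. We prove that the full invariance survives in a much larger class. The input coordinates are algebraically independent over the field generated by all nested exponentials and error functions, so closed-form germs carry a canonical derivation $\partial$ that annihilates this field. When the slopes lie in the field, the knowledge matrix equals $[\,\partial\Psi\,\mathrm{diag}(x)\mid\Psi-\partial\Psi\,x\,]$. This covers ReLU, GELU, SiLU, Mish and softmax attention, in any mixture, at any depth and for all weights. We then answer the open question by a dichotomy valid for every continuous activation: either the germ determines the matrix, or equivalent networks give the matrix arbitrary values with the prescribed row sums. The first case is Baire generic among activations with $f(0)=0$. The second includes sigmoid, softplus, ELU and every piecewise polynomial outside the leaky-ReLU family.

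## 1 Introduction

A quantity read off a trained network describes the learned function only if every other network computing that function returns the same quantity. Hidden activations fail this test. The knowledge matrix was proposed as a representation that passes it. One freezes each neuron at the slope $f(z)/z$ that it has on the input $x$, and records the resulting affine map in a matrix $\mathrm M(x)$ whose rows sum to the logits $\Psi(x)$.

The main result of Armenta (2026, Theorems 3.4 and 3.6) justifies the proposal under the hypothesis (LCS) that all slopes are constant near $x$. In that case

$$\mathrm M(x)=\bigl[\,D\Psi(x)\,\mathrm{diag}(x)\;\big|\;\Psi(x)-D\Psi(x)\,x\,\bigr],\tag{1}$$

so two such networks that agree near $x$ have the same matrix. The hypothesis confines a continuous activation to the two-parameter family $a_+\max(z,0)+a_-\min(z,0)$. For smooth nonlinear activations (1) is false. Appendix A.3 of that paper leaves open whether the function still determines the matrix in some weaker sense.

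We show that for gated networks it is enough to change the derivative in (1). The Jacobian appears there because $D$ fixes the coordinates and annihilates locally constant slopes. We construct another derivation of germs that does the same for sigmoid gates, Gaussian gates and attention weights. Our contributions are these.

1. **A germ identity without (LCS).** Theorem 3.5 proves (1) with $D$ replaced by the new derivation $\partial$, for all networks whose slopes lie in a field that we call the gate field. The matrix is therefore invariant under every change of weights, architecture and activations within this class that preserves the germ (Theorem 3.6). Constant slopes give back Armenta's two theorems. Theorem 3.7 extends the invariant to transformers with normalization layers.
2. **A dichotomy for all continuous activations.** Either the germ determines the matrix, or the matrix can be moved arbitrarily while the function stays fixed (Theorem 4.2). No intermediate form of determination exists.
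3. **The side on which an activation falls.** The first alternative holds for a generic continuous activation with $f(0)=0$. Theorem 4.3 and Proposition 5.1 also decide the activations in Table 1.

| The germ determines the matrix | The matrix is arbitrary up to its row sums |
|---|---|
| ReLU, leaky ReLU (Armenta, 2026) | all other continuous piecewise polynomials: hard-tanh, ReLU6, hard-swish, squared ReLU |
| GELU (exact and tanh form), SiLU, Swish, Mish | softplus, log-sigmoid, ELU, SELU, CELU |
| $z\tanh(e^z)$, $z\exp(-e^{-z})$, $ze^z$, $z\cos z$ | $e^z$, $\sin z$ |
| $\tanh z$, $z-\tanh z$ | sigmoid, softsign |

*Table 1. The two alternatives, at inputs where no pre-activation and no coordinate vanishes.*

The word "germ" needs one comment. Two functions have the same germ at $x$ if they agree on a neighborhood of $x$. For piecewise-affine functions at regular points this is the same as having equal first-order Taylor data. For smooth functions it is not, and the tanh example in Appendix A.3 of Armenta (2026) compares only Taylor data.

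Section 2 reviews related work. Section 3 gives the germ identity and Section 4 the dichotomy. Section 5 contains the negative results, and Sections 6 and 7 the limitations and conclusion. All proofs are in Appendix A.

## 2 Previous Work

Armenta and Jodoin (2021) attach a quiver representation to a network and an input. Armenta et al. (2022) contract it to a matrix, and Leblanc et al. (2024) name that matrix and prove its invariance under network isomorphisms. Armenta (2026) extends the invariance to all germ-preserving changes under (LCS). That is the closest earlier result, and we keep its definitions.

In the attribution literature, the first $d$ columns of the matrix are the $\varepsilon\to0$ limit of $\varepsilon$-LRP, a form of layer-wise relevance propagation (Ancona et al., 2018). Ali et al. (2022) freeze attention weights in the backward pass, and Golden (2025) freezes gates to obtain a "detached Jacobian" of a language model. The freezing procedure is theirs, and our question is whether its result depends only on the function. This is the axiom of Implementation Invariance of Sundararajan et al. (2017), who gave counterexamples for reference-based propagation rules. Rao et al. (2023) move $z^+$-LRP attributions by adding neurons that cancel in the output, a device that we also use in Theorem 4.2. Anders et al. (2020) manipulate explanations by changing the function off the data manifold, whereas we keep it fixed on a whole ball.

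Identifiability theory asks for all networks with a given function. For tanh this was settled by Sussmann (1992), Fefferman (1994) and Vlačić and Bölcskei (2021). The tanh entry of Table 1 can also be deduced from the last of these. More recent work treats generic analytic activations (Zhang, 2024), ReLU (Grillo and Montúfar, 2026) and polynomials (Kohn et al., 2026). Our germ identity does not pass through identifiability, and it applies to classes with many equivalent networks that are unrelated neuron by neuron.

Our method comes from differential algebra. For exponentials alone, Theorem 3.2 is a short consequence of Ax (1971) or of the structure theorem of Risch (1979). Primitives and error functions are studied by Rothstein and Caviness (1979), Cherry (1985) and Jaoui and Kirby (2025). We prove the structure statement that we need directly, using Kähler differentials as in Ax (1971) and Rosenlicht (1976). The use of non-closed forms follows the approach through connections of Blázquez-Sanz et al. (2021).

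## 3 The knowledge matrix is a derivative of the germ

A network has inputs $x_1,\dots,x_d$, hidden vertices $1,\dots,n$, and $C$ outputs. The pre-activation $z_j$ is a real affine combination of the inputs and of the activations $h_1,\dots,h_{j-1}$. Each output is a real affine combination of the inputs and all the activations. Thus any acyclic quiver is allowed, skip connections included.

A vertex with activation function $f$ has $h_j=f(z_j)$ and *slope* $g_j=\chi(z_j)$, where $\chi(z)=f(z)/z$ is the *chord* of $f$ and $\chi(0)=0$. We write $X_{\rm nz}$ for the set of inputs at which no such vertex has $z_j=0$. In this section different vertices may have different activation functions. We also allow vertices defined directly by $h_j=g_jz_j$, where $g_j$ is a max-pooling selector, an attention weight or the gate of a gated linear unit.

Define

$$J[x_i]=e_i^\top,\quad J[1]=0,\quad J[h_j]=g_j\,J[z_j],\qquad c[x_i]=0,\quad c[1]=1,\quad c[h_j]=g_j\,c[z_j],\tag{2}$$

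and extend linearly to formal affine combinations. Applied to the outputs, (2) gives the path sums $J(x)\in\mathbb R^{C\times d}$ and $c(x)\in\mathbb R^C$. The knowledge matrix is

$$\mathrm M(x)=[\,J(x)\,\mathrm{diag}(x)\mid c(x)\,].$$

Wherever $h_j=g_jz_j$ for all $j$, induction gives $\Psi=Jx+c$. This holds on $X_{\rm nz}$, and everywhere if the activation functions vanish at $0$. Note that (2) is defined on expressions. The issue is whether two expressions for the same function give the same result.

Fix $x_0\in\mathbb R^d$. Let $\mathcal O$ be the ring of germs at $x_0$ of holomorphic functions on $\mathbb C^d$, and let $\mathcal M$ be its field of fractions. Real-analytic germs are regarded as elements of $\mathcal O$. An *error integral* is an entire function $E$ with

$$E'=q\,e^{p},\qquad p,q\in\mathbb C[z],\quad \deg p\ge2,\quad \deg q\le\deg p-2 .$$

The Gaussian distribution function $\Phi$ is the main example.

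**Definition 3.1 (Closed-form germs and the gate field).** The field $\mathcal L$ of *closed-form germs* is the smallest subfield of $\mathcal M$ that contains $\mathbb C(x_1,\dots,x_d)$, is algebraically closed in $\mathcal M$, and contains $e^u$ and $E(u)$ for every $u\in\mathcal L\cap\mathcal O$ and every error integral $E$. The *gate field* $\mathcal G\subseteq\mathcal L$ consists of the elements of $\mathcal M$ that are algebraic over the field generated over $\mathbb C$ by all these germs $e^u$ and $E(u)$.

The arguments $u$ may involve the input and other exponentials in any way. Even so, no algebraic combination of elements of $\mathcal G$ returns the input.

**Theorem 3.2 (The input is independent of the gates).** *The coordinates $x_1,\dots,x_d$ form a transcendence basis of $\mathcal L$ over $\mathcal G$. Hence there are unique derivations $\partial_1,\dots,\partial_d$ of $\mathcal L$ with*

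$$\partial_ix_k=\delta_{ik},\qquad \partial_i|_{\mathcal G}=0 .$$

*Their common kernel is exactly $\mathcal G$.*

We write $\partial\Psi$ for the matrix with columns $\partial_i\Psi$. It depends only on the germ of $\Psi$, and not on any formula or network for it.

**Definition 3.3 (Gate-field slopes).** A network satisfies (GFS) at $x_0$ if, for every $j$, the equation $h_j=g_jz_j$ holds near $x_0$ and the germ of $g_j$ belongs to $\mathcal G\cap\mathcal O$.

Constants belong to $\mathcal G$, so the (LCS) networks of Armenta (2026) satisfy (GFS) at their regular inputs. Call a function of one variable a *gate function at $b$* if it is analytic near $b$ and its germ lies in the gate field for $d=1$ and $x_0=b$.

**Proposition 3.4 (Networks that satisfy (GFS)).** *Suppose that, near $x_0$, each $h_j$ equals $g_jz_j$ and each $g_j$ has one of the following forms:*

*(a) a constant;*

*(b) $g(u)$, where $u$ is a polynomial in $x,h_1,\dots,h_{j-1}$ and $g$ is a gate function at $u(x_0)$;*

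*(c) a softmax weight whose scores are real polynomials in $x,h_1,\dots,h_{j-1}$.*

*Then the network satisfies (GFS) at $x_0$.*

Let $\sigma$ be the logistic sigmoid. Off $z=0$, the chords of Swish (SiLU when $\beta=1$), GELU, its tanh form and Mish are

$$\sigma(\beta z),\qquad \Phi(z),\qquad \sigma(az+bz^3),\qquad \frac{(1+e^z)^2-1}{(1+e^z)^2+1}.$$

These are gate functions at every real point, as are $\tanh(e^z)$, $\exp(-e^{-z})$, $e^z$ and $\cos z$. So any network built from the corresponding activations, ReLU, gated linear units $\sigma(u)z$ and softmax attention satisfies (GFS) throughout $X_{\rm nz}$, whatever its weights.

**Theorem 3.5 (Germ identity, under (GFS)).** *If a network satisfies (GFS) at $x_0$, then the components of $\Psi$ lie in $\mathcal L$, and near $x_0$*

$$J=\partial\Psi,\qquad \mathrm M(x)=\bigl[\,\partial\Psi(x)\,\mathrm{diag}(x)\;\big|\;\Psi(x)-\partial\Psi(x)\,x\,\bigr].\tag{3}$$

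On affine germs $\partial$ agrees with $D$, so (3) contains (1).

### 3.1 Invariance: across architectures and activations

**Theorem 3.6 (Maximal invariance).** *Let $N_1,N_2$ satisfy (GFS) at $x_0$. Then $\Psi_1=\Psi_2$ near $x_0$ if and only if $\mathrm M_1=\mathrm M_2$ near $x_0$. In particular, equal germs give $\mathrm M_1(x_0)=\mathrm M_2(x_0)$.*

Among networks satisfying (GFS), the germ of $\mathrm M$ therefore has the same stabilizer as the germ of $\Psi$.

The two networks need not be related by any symmetry of individual neurons. For example, an attention head with scores $(z,0)$ and values $(z,0)$ computes $\mathrm{SiLU}(z)$. For the activation $f(z)=ze^z$ we have $e^t=f(t+1)/e-f(t)$, and hence

$$f(e^t)=f(t+e^t+1)/e-f(t+e^t).$$

The two sides are networks with two hidden layers, and their second-layer pre-activations are not affinely related. Theorem 3.6 applies to every identity of this kind without requiring a list of them.

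### 3.2 Relation to attribution methods

Normalization layers and products of two hidden signals need not become affine when the gates are frozen. Formula (3) still makes sense for them, and automatic differentiation computes it.

A *closed-form program* at $x_0$ is a finite sequence of analytic germs, each obtained by one of these steps:

- a constant or a coordinate;
- the sum or product of two earlier germs;
- the reciprocal or a square root of an earlier germ that is nonzero at $x_0$;
- the exponential or an error integral of an earlier germ.

Its *detached Jacobian* is the result of the chain rule when steps of the last kind are assigned derivative $0$.

**Theorem 3.7 (Implementation invariance).** *The detached Jacobian of a closed-form program with output $\Psi$ equals $\partial\Psi$. It therefore depends only on the germ of $\Psi$.*

This includes transformers with LayerNorm or RMSNorm and with GELU or SwiGLU blocks, viewed as functions of their input embeddings. For them we take (3) as the definition of $\mathrm M$. It has exact row sums and costs $C$ backward passes.

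The kernel statement of Theorem 3.2 says exactly which further quantities may be detached. If $y\notin\mathcal G$, a program that returns a detached copy of $y$ and a program that computes $y$ by the steps above have the same output but different detached Jacobians. An example is the normalization factor $(\epsilon+\operatorname{Var}x)^{-1/2}$ for $d\ge2$, which the LayerNorm rule of Ali et al. (2022) detaches. It is nonconstant and algebraic over $\mathbb C(x)$, so it is not in $\mathcal G$.

## 4 Every activation is rigid or free

In this section and the next, all hidden vertices carry one continuous activation $f:\mathbb R\to\mathbb R$. The quiver, the weights and the dimensions $d,C$ are arbitrary.

**Definition 4.1 (Rigid and free activations).** The activation $f$ is *rigid* if any two networks that agree near a point $x_0\in X_{\rm nz}(N_1)\cap X_{\rm nz}(N_2)$ have $\mathrm M_1(x_0)=\mathrm M_2(x_0)$.

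It is *free* if the following holds. Take any network $N$, closed ball $B\subset\mathbb R^d$, continuous map $A:B\to\mathbb R^{C\times d}$, finite set $S\subset B\cap X_{\rm nz}(N)$ and $\varepsilon>0$. Then there is a network $\tilde N$ with $B\cap X_{\rm nz}(\tilde N)=B\cap X_{\rm nz}(N)$ and

$$\tilde\Psi=\Psi\ \text{ on }B,\qquad \|\tilde J-J-A\|<\varepsilon\ \text{ on }B\cap X_{\rm nz}(N),\qquad \tilde J-J=A\ \text{ on }S .$$

**Theorem 4.2 (Dichotomy).** *Every continuous activation is either rigid or free, and none is both.*

If $f$ is real analytic, equality of the functions on $B$ implies equality on $\mathbb R^d$.

In the free case, the matrices at the points of $S$ can be given any values with the correct row sums, apart from the zero columns forced by $x_i=0$. So a statistic of finitely many knowledge matrices that depends only on $\Psi|_B$ sees nothing beyond the inputs and their logits. This answers the question of Armenta (2026): outside (LCS), determination by the function survives in full or not at all.

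An *exponential sum* is a finite complex linear combination of functions $e^{\lambda z}$ with $\lambda\in\mathbb C$.

**Theorem 4.3 (Rigid activations).**

*(i) A continuous activation whose chord is a gate function at all but finitely many real points is rigid.*

*(ii) In the space of continuous activations with $f(0)=0$, under locally uniform convergence, the rigid activations form a dense $G_\delta$ set.*

*(iii) Let $f(z)=az+R(z)$, where $a\in\mathbb R$ and $R$ is a real-valued quotient of exponential sums whose denominator has no real zero. Then $f$ is rigid if and only if, for all finite families of real numbers $a_j,w_j,b_j$,*

$$\sum_ja_jR(w_jt+b_j)\ \text{ is constant}\quad\Longrightarrow\quad\sum_ja_jw_j\,\frac{R(w_jt+b_j)}{w_jt+b_j}=0\ \text{ wherever defined.}\tag{4}$$

*In particular $\tanh z$ and $z-\tanh z$ are rigid.*

By (ii), the invariance previously known for a two-parameter family is the typical behavior. By (iii), for rational functions of exponentials a test on one hidden layer decides all depths.

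## 5 Honest negatives

### 5.1 Common activations that are free

**Proposition 5.1.** *The following continuous activations are free:*

*(i) any $f$ that agrees on some open interval with a polynomial not of the form $az$;*

*(ii) any $f$ that agrees on some open interval with $ae^{\lambda z}+b$, where $a,b,\lambda$ are real and $a\lambda\neq0$;*

*(iii) sigmoid, softplus, log-sigmoid, softsign and sine.*

A continuous piecewise polynomial whose pieces all have the form $az$ can break only at $0$. So among continuous piecewise polynomials the rigid activations are exactly the leaky-ReLU family, and Armenta's hypothesis is sharp in that class.

### 5.2 Finite Taylor data do not suffice

Under (LCS), a single matrix and the first-order Taylor data determine each other when no $x_i$ vanishes (Armenta, 2026, Theorems 3.4 and 3.8(i)). Neither direction extends.

**Proposition 5.2.** *Let $k\ge1$, and let $f$ be $C^k$ near a point $b\ne0$ with $f'(b)\neq f(b)/b$. Then the Taylor polynomial of order $k$ of $\Psi$ at $x_0$ does not determine $\mathrm M(x_0)$, and $\mathrm M(x_0)$ does not determine $D\Psi(x_0)$. Both failures occur with $d=1$ and $x_0\in X_{\rm nz}\setminus\{0\}$.*

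The equivalence in Theorem 3.6 therefore needs germs on both sides.

## 6 Limitations

**(L1) No general test.** Theorem 4.2 covers every continuous activation, but we have no procedure that decides the alternative for an arbitrary one. Logarithms cannot be added to the gate field, because $\log e^x=x$. We do not decide activations such as $z\,\mathrm{erf}(\log(1+e^z))$.

**(L2) Exact equality only.** The invariance concerns networks with equal germs. We prove no bound for networks whose functions are merely close.

**(L3) Freedom enlarges the network.** The network $\tilde N$ has extra vertices and skip connections. We do not describe how far the matrix can move within a fixed architecture.

**(L4) Invariance is not faithfulness.** If the output of a (GFS) network lies in $\mathcal G$, the whole logit is assigned to the bias column, even when it depends on the input.

## 7 Conclusion

The knowledge matrix is a germ invariant whenever the input is algebraically independent of a field that contains all the slopes. Locally constant slopes are the simplest instance, and the gates of GELU, SiLU, Mish and attention are another. For a general continuous activation the germ determines either the whole matrix or only its row sums, and similar-looking activations such as GELU and softplus fall on opposite sides.

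## Appendix A Proofs

### A.1 Preliminaries

**Towers.** For a subfield $F\subseteq\mathcal M$, let $\overline F$ be its algebraic closure in $\mathcal M$. A *tower* is a chain

$$F_0=\overline{\mathbb C(x)},\qquad F_k=\overline{F_{k-1}(t_k)},\qquad t_k\notin F_{k-1}\quad(1\le k\le n),$$

in which each index has one of two types:

- *exponential*: $t_k=e^{u_k}$ with $u_k\in F_{k-1}\cap\mathcal O$;
- *integral*: $t_k=E_k(v_k)$ for an error integral with $E_k'=q_ke^{p_k}$, where $v_k\in F_{k-1}\cap\mathcal O$ and $e^{p_k(v_k)}\in F_{k-1}$.

Each $F_k$ is stable under the ordinary partial derivatives $D_1,\dots,D_d$. The elements $x_1,\dots,x_d,t_1,\dots,t_n$ form a transcendence basis of $F_n$ over $\mathbb C$.

Two towers can be merged by appending the generators of one to the other and omitting those already present. A tower containing $v\in\mathcal O$ can likewise be extended by $e^v$, or by $e^{p(v)}$ and then $E(v)$. Hence $\mathcal L$ is the directed union of the towers, and each finite subset of $\mathcal L$ lies in one tower.

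**Differentials.** Fix a tower with top field $F=F_n$. Let $\Omega=\Omega_{F/\mathbb C}$ be the space of Kähler differentials, with de Rham differential $\mathrm d$. It has the $F$-basis $\mathrm dx_1,\dots,\mathrm dx_d,\mathrm dt_1,\dots,\mathrm dt_n$. Elements of $F$ are algebraically dependent over $\mathbb C$ exactly when their differentials are $F$-linearly dependent. Thus $\mathrm d$ records only algebraic relations, and in general $\mathrm de^u\ne e^u\,\mathrm du$.

We use the following result (Rosenlicht, 1976, Proposition 4). If $\beta_1,\dots,\beta_m\in\mathbb C$ are linearly independent over $\mathbb Q$, $Y_l\in F^\times$, $u\in F$ and $\sum_l\beta_l\,\mathrm dY_l/Y_l=\mathrm du$, then $u$ and all $Y_l$ lie in $\mathbb C$.

Arbitrary constants $c_i$ can be written in a $\mathbb Z$-basis $(\beta_l)$ of the additive group they generate. This gives:

> **(R)** If $\sum_ic_i\,\mathrm dy_i/y_i=\mathrm du$ with $c_i\in\mathbb C$, then $u\in\mathbb C$. If also some $c_i\neq0$, then $\prod_iy_i^{n_i}\in\mathbb C$ for some integers $n_i$ that are not all zero.

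**Flat forms.** Let $\iota_i$ denote contraction with $D_i$, so that $\iota_i\,\mathrm du=D_iu$. Call $\omega\in\Omega$ *flat* if $\iota_i\omega=0$ and $\iota_i\,\mathrm d\omega=0$ for all $i$.

For $u\in F\cap\mathcal O$ with $e^u\in F$, put

$$\alpha(u)=\frac{\mathrm de^u}{e^u}-\mathrm du .$$

This form is closed, flat and additive in $u$. By (R), it vanishes only if $u$ is constant.

Next let $E'=qe^p$ be an error integral, and let $v\in F\cap\mathcal O$ satisfy $e^{p(v)},E(v)\in F$. Put $s=p(v)$ and $y=Q(v)$, where $Q$ is a polynomial with $Q'=q$, and define

$$\gamma=\mathrm dE(v)-e^s\,\mathrm dy-E(v)\,\alpha(s).$$

The chain rule gives $\iota_i\gamma=0$. We have $\mathrm de^s=e^s(\alpha(s)+\mathrm ds)$ and $\mathrm ds\wedge\mathrm dy=0$. Therefore

$$\mathrm d\gamma=-e^s\alpha(s)\wedge\mathrm dy-\mathrm dE(v)\wedge\alpha(s)=\alpha(s)\wedge\gamma,\tag{5}$$

and $\gamma$ is flat.

For an exponential index put $\omega_k=\alpha(u_k)$. For an integral index let $\omega_k=\gamma_k$ be the form just constructed from $E_k$ and $v_k$, with associated elements $s_k,y_k$.

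**Lemma A.1.** *The forms $\omega_1,\dots,\omega_n$ are $F$-linearly independent, and every flat form is a $\mathbb C$-linear combination of them.*

*Proof.* The form $\omega_k$ is a nonzero multiple of $\mathrm dt_k$ plus an $F$-combination of the $\mathrm dx_i$ and $\mathrm dt_1,\dots,\mathrm dt_{k-1}$. This proves independence. Since $\iota_i\,\mathrm dx_l=\delta_{il}$, the common kernel of the $\iota_i$ on $\Omega$ has dimension $n$, so the $\omega_k$ span it.

If $\omega=\sum_ka_k\omega_k$ is flat, then $0=\iota_i\,\mathrm d\omega=\sum_k(D_ia_k)\,\omega_k$. Hence all $D_ia_k$ vanish, and each $a_k$ is constant. ∎

**Lemma A.2.**

*(a) If $u\in F\cap\mathcal O$ and $e^u\in F$, then $\mathrm de^u/e^u$ is a $\mathbb C$-linear combination of the $\mathrm dt_k/t_k$ with $k$ exponential.*

*(b) If $E'=qe^p$ is an error integral, $v\in F\cap\mathcal O$ and $e^{p(v)},E(v)\in F$, then $E(v)$ is a $\mathbb C$-linear combination of $1$ and the $t_j$ with $j$ integral.*

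*Proof.* Throughout, $k$ ranges over exponential indices and $j$ over integral indices. Let $V$ be the $\mathbb C$-span of the $\alpha(u_k)$.

(a) We first show that $\alpha(u)\in V$, by induction on the length of the tower. The inductive hypothesis, applied to $F_{j-1}$, gives $\alpha(s_j)\in V$ for every $j$. Also $\alpha(s_j)\neq0$, since otherwise $s_j$, $v_j$ and $t_j$ would be constant.

By Lemma A.1, $\alpha(u)=\eta+\sum_jb_j\gamma_j$ with $\eta\in V$ and $b_j\in\mathbb C$. Applying $\mathrm d$ and (5) gives

$$\sum_jb_j\,\alpha(s_j)\wedge\gamma_j=0 .$$

The products $\omega_k\wedge\gamma_j$ are linearly independent. So $b_j\alpha(s_j)=0$, and every $b_j$ vanishes.

Thus $\alpha(u)=\sum_ka_k\alpha(u_k)$ with $a_k\in\mathbb C$, which reads

$$\frac{\mathrm de^u}{e^u}-\sum_ka_k\frac{\mathrm dt_k}{t_k}=\mathrm d\Bigl(u-\sum_ka_ku_k\Bigr).$$

By (R) the right side is zero, and (a) follows.

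(b) We may assume that $v$ is nonconstant. Form $s,y,\gamma$ from $E$ and $v$, and put $\alpha=\alpha(s)$. By the proof of (a), $\alpha$ is a nonzero element of $V$.

Write $\gamma=\eta+\sum_jb_j\gamma_j$ with $\eta\in V$ and $b_j\in\mathbb C$. Applying $\mathrm d$ and (5) gives

$$\alpha\wedge\eta+\sum_jb_j\bigl(\alpha-\alpha(s_j)\bigr)\wedge\gamma_j=0 .$$

By independence of the $\omega$'s, each summand vanishes. Hence $\eta=a\alpha$, and $a\in\mathbb C$ because both forms lie in $V$. Moreover, if $b_j\neq0$ then $\alpha(s_j-s)=0$, so $s_j-s$ is constant. From now on we keep only these indices $j$.

Put $c_j=b_je^{s_j-s}\in\mathbb C$, and define

$$T=E(v)+a-\sum_jb_jt_j,\qquad y^*=y-\sum_jc_jy_j,\qquad r=e^{-s}T .$$

The relation $\gamma-\sum_jb_j\gamma_j-a\alpha=0$ becomes $\mathrm dT-e^s\,\mathrm dy^*-T\alpha=0$. Since $\mathrm dT=e^s\,\mathrm dr+T(\alpha+\mathrm ds)$, we obtain

$$\mathrm dr+r\,\mathrm ds=\mathrm dy^*.\tag{6}$$

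It remains to show that $r=0$. We have $p(v)=s$ and $p_j(v_j)\in s+\mathbb C$. So $v$, the $v_j$ and $y^*$ are integral over $\mathbb C[s]$. By (6), $\mathrm dr\in F\,\mathrm ds$, so $r$ is algebraic over $\mathbb C(s)$. The field generated over $\mathbb C$ by $v$, the $v_j$ and $r$ is therefore the function field of a compact connected Riemann surface, and (6) is an identity of meromorphic differentials on it.

At a point where $s$ is finite, $y^*$ is holomorphic. If $r$ had a pole of order $m\ge1$ there, $\mathrm dr$ would have a pole of order $m+1$, and $r\,\mathrm ds$ one of order at most $m$. This contradicts (6).

At a pole of $s$, the functions $v$ and $v_j$ all have poles. By the degree condition on error integrals,

$$\frac{\mathrm dy^*}{\mathrm ds}=\frac{q(v)}{p'(v)}-\sum_jc_j\frac{q_j(v_j)}{p_j'(v_j)}$$

vanishes at that point. Suppose that $r$ is not identically zero. Then $\mathrm dr/r$ has at most a simple pole there, while $\mathrm ds$ has a pole of order at least two. By (6),

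$$\frac{\mathrm dy^*}{\mathrm ds}=r\Bigl(1+\frac{\mathrm dr/r}{\mathrm ds}\Bigr),$$

and the bracket takes the value $1$ at the point. So $r$ vanishes there.

Thus $r$ has no poles and has a zero, which forces $r=0$. Hence $T=0$, and (b) follows. ∎

**Corollary A.3.** *Let $w_1,\dots,w_m\in\mathcal L\cap\mathcal O$, and suppose that no nontrivial integer combination of them is constant. Then $e^{w_1},\dots,e^{w_m}$ are algebraically independent over $\mathbb C$.*

*Proof.* Take a tower containing all $w_i$ and $e^{w_i}$. An algebraic dependence would make the forms $\mathrm de^{w_i}/e^{w_i}$ dependent over $F$. By Lemma A.2(a) they have constant coordinates in the independent forms $\mathrm dt_k/t_k$, so they would be dependent over $\mathbb C$. By (R), some nontrivial monomial $e^{\sum n_iw_i}$ would then be constant, contrary to the hypothesis. ∎

### A.2 Proof of Theorem 3.2 (independence of the input)

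Suppose that a nonzero polynomial over $\mathcal G$ vanishes at $(x_1,\dots,x_d)$. Its coefficients are algebraic over a field generated by finitely many germs $e^u$ and $E(v)$. Choose a tower containing these germs together with the corresponding $u$, $v$ and $e^{p(v)}$.

By Lemma A.2, each of these $e^u$ and $E(v)$ is algebraic over $\mathbb C(t_1,\dots,t_n)$. So are the coefficients of the polynomial. This contradicts the algebraic independence of $x_1,\dots,x_d,t_1,\dots,t_n$.

Every tower is algebraic over $\mathcal G(x)$, because its generators $t_k$ lie in $\mathcal G$. Hence the $x_i$ form a transcendence basis of $\mathcal L$ over $\mathcal G$. The formal partial derivatives of the rational function field $\mathcal G(x)$ extend uniquely to its algebraic extension $\mathcal L$, and these extensions are the $\partial_i$.

Finally, suppose that $\partial_iu=0$ for all $i$. Apply $\partial_i$ to the equation given by the monic minimal polynomial of $u$ over $\mathcal G(x)$. By minimality, every $\partial_i$ annihilates every coefficient, so the coefficients lie in $\mathcal G$. Since $\mathcal G$ is algebraically closed in $\mathcal M$, we get $u\in\mathcal G$. ∎

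### A.3 Proof of Proposition 3.4 (networks that satisfy (GFS))

We show by induction that $g_j\in\mathcal G\cap\mathcal O$ and $h_j\in\mathcal L\cap\mathcal O$. By the inductive hypothesis, every polynomial in $x,h_1,\dots,h_{j-1}$ lies in $\mathcal L\cap\mathcal O$. Since $h_j=g_jz_j$, it suffices to treat $g_j$.

Case (a) is clear, and so is case (b) when $u$ is constant. In case (c), $g_j$ is an exponential divided by a positive sum of exponentials.

In case (b) with $u$ nonconstant, the map $\varphi\mapsto\varphi\circ u$ embeds the field of meromorphic germs at $u(x_0)$ into $\mathcal M$. It preserves holomorphy and algebraic dependence, and it commutes with $\exp$ and with error integrals. The preimage of $\mathcal L$ therefore has all the closure properties of Definition 3.1, so it contains every closed-form germ of one variable. It follows that the embedding sends generators of the one-variable gate field to generators of $\mathcal G$. Hence $g(u)\in\mathcal G\cap\mathcal O$. ∎

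### A.4 Proofs of Theorems 3.5, 3.6 and 3.7 (germ identity and invariance)

*Theorem 3.5.* By (2), the entries of $J$ and $c$ are real polynomials in the slopes, so they lie in $\mathcal G\cap\mathcal O$. Near $x_0$ we have $\Psi=Jx+c$. Applying $\partial_i$ returns the $i$-th column of $J$. Thus $J=\partial\Psi$ and $c=\Psi-\partial\Psi\,x$. ∎

*Theorem 3.6.* Equal germs of $\Psi$ give equal germs of $\mathrm M$ by (3). The converse follows by taking row sums. ∎

*Theorem 3.7.* Every germ in the program lies in $\mathcal L\cap\mathcal O$. The derivation $\partial$ annihilates constants, exponentials and error integrals, and $\partial_ix_k=\delta_{ik}$. It obeys the sum and product rules, and hence also $\partial(1/u)=-\partial u/u^2$ and $\partial\sqrt u=\partial u/(2\sqrt u)$. These are the rules that define the detached Jacobian, so the two agree by induction on the steps. ∎

### A.5 Proof of Theorem 4.2 (dichotomy)

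Linear combinations and compositions of networks are networks. By (2), $J$ is linear under the first operation and obeys the chain rule under the second. For continuous $f$, the set $X_{\rm nz}$ is open and $J$ is continuous on it.

A *witness* for $f$ is a network $\nu$ with one input and one output, together with a point $t_0\in X_{\rm nz}(\nu)$, such that $\nu$ vanishes near $t_0$ and $J[\nu](t_0)\neq0$. Translating the input moves $t_0$ to any chosen point.

**Lemma A.4.** *An activation is rigid if and only if it has no witness.*

*Proof.* A witness with $t_0=1$ has the same germ as the zero network and a different matrix.

Conversely, let two networks agree near a point $x_0$ of both sets $X_{\rm nz}$ and have different matrices there. Since $c=\Psi-Jx$, some entry $(k,i)$ of $J_1(x_0)-J_2(x_0)$ is nonzero. Then $t\mapsto(\Psi_1-\Psi_2)_k(x_0+te_i)$ is a witness at $0$. ∎

A free activation is not rigid: take $A\neq0$ constant, and let $S$ be one interior point of $B$ with nonzero coordinates. Now suppose that $f$ is not rigid, and fix $N,B,A,S,\varepsilon$ as in Definition 4.1.

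Call a network with one output *null* if, on $B$, its output vanishes and none of its pre-activations does. Let $\mathcal N$ be the vector space of the maps $J[y]|_B$ with $y$ null.

*Step 1: $\mathcal N$ contains a field in each coordinate direction.* Take a witness $\nu$ at $0$. For small $\delta>0$ the network $x\mapsto\nu(\delta x_i)$ is null. Its $J$ equals $m_i(x)e_i^\top$, where $m_i(x)=\delta\,J[\nu](\delta x_i)$ is continuous and has no zero on $B$.

*Step 2: $\mathcal N$ is a module.* Let $y$ be null, and let $\ell$ be an affine function with no zero on $B$. The network $f(\ell+y)-f(\ell)$ is null. On $B$,

$$J\bigl[f(\ell+y)-f(\ell)\bigr]=\chi(\ell)\bigl(J[\ell]+J[y]\bigr)-\chi(\ell)J[\ell]=\chi(\ell)\,J[y].$$

So $\mathcal N$ is a module over the unital algebra $\mathcal A$ of continuous functions on $B$ generated by these $\chi\circ\ell$.

*Step 3: $\mathcal A$ separates points.* If $\chi$ were locally constant on $\mathbb R\setminus\{0\}$, then $J=D\Psi$ on $X_{\rm nz}$, and $f$ would be rigid. So there are $b\neq0$ and points $b'$ arbitrarily close to $b$ with $\chi(b')\ne\chi(b)$. Given distinct $x',x''\in B$, put

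$$\ell(x)=b+(b'-b)\,\frac{\langle x-x',\,x''-x'\rangle}{\|x''-x'\|^2}.$$

For $b'$ close enough to $b$, this function has no zero on $B$. It takes the values $b$ and $b'$ at $x'$ and $x''$, so $\chi\circ\ell$ separates the two points.

*Step 4: approximation.* By the Stone–Weierstrass theorem, $\mathcal A$ is dense in the continuous functions on $B$. Being a unital algebra that separates points, it contains for each $s\in S$ a function equal to $1$ at $s$ and to $0$ on $S\setminus\{s\}$. Adding small multiples of these fixed functions makes an approximation exact on $S$.

Approximate each $A_{ki}/m_i$ in this way by some $a_{ki}\in\mathcal A$. By Steps 1 and 2, there is a null network $y_k$ with $J[y_k]=\sum_ia_{ki}m_ie_i^\top$ on $B$. Adding $y_k$ to the $k$-th output of $N$, for every $k$, gives the required $\tilde N$. ∎

### A.6 Proof of Theorem 4.3 (rigid activations)

(i) Let $Z$ be the finite exceptional set, with $0$ included. Let a network with one input and one output vanish on an open interval $I\subset X_{\rm nz}$.

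Every open subinterval of $I$ contains a smaller one on which each $z_j$ is analytic and either is constant or avoids $Z$. To see this, treat the vertices in order. If the claim holds for the vertices before $j$, then $z_j$ is analytic. If it is nonconstant, it takes a value outside $Z$, and we shrink the interval around such a point.

On the resulting interval, Proposition 3.4 and Theorem 3.5 give $J=0$. So $J$ vanishes on a dense subset of $I$, and by continuity on all of $I$. There is no witness, and Lemma A.4 applies.

(ii) Let $W_m$ be the set of activations in the space that admit a network with one input, one output, at most $m$ hidden vertices, and weights and biases in $[-m,m]$, such that

$$\Psi=0\ \text{ on }[-1/m,1/m],\qquad |z_j(0)|\ge1/m\ \text{ for all }j,\qquad |J(0)|\ge1/m .$$

By Lemma A.4, the non-rigid activations form the set $\bigcup_mW_m$.

Each $W_m$ is closed. Given a convergent sequence of activations in $W_m$, pass to a subsequence along which the number of vertices is constant and the weights converge, treating absent arrows as zero weights. The pre-activations and outputs then converge locally uniformly. The slopes at $0$ converge because $|z_j(0)|\ge1/m$. So all three conditions pass to the limit, and the rigid activations form a $G_\delta$ set.

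The polynomials $zP(z)$ are dense in the space. Each is the locally uniform limit, as $\delta\to0$, of $zP\bigl((e^{\delta z}-1)/\delta\bigr)$, which is rigid by (i).

(iii) The term $az$ can be added or removed with skip connections, without changing the pre-activations, the function or $J$. So we may assume $f=R$. A failure of (4) is a witness, so (4) is necessary.

Assume (4). We prove by induction on $n$ that there is no witness with $n$ hidden vertices. The case $n=0$ is clear. Suppose that

$$u=a_0+wt+\sum_{j=1}^na_jR(z_j)$$

vanishes near $t_0\in X_{\rm nz}$. At $t_0$, the $z_j$ lie in $\mathcal L\cap\mathcal O$ and the $R(z_j)$ lie in $\mathcal G$. Applying $\partial$ gives $w=0$.

Choose $y=(y_1,\dots,y_r)$ among the $z_j$ so that $1,y_1,\dots,y_r$ is a basis of the real span of the germs $1,z_1,\dots,z_n$. Write $z_j=\ell_j(y)$ with $\ell_j$ real affine. The network $z_j-\ell_j(y)$ uses only the first $n-1$ hidden vertices and vanishes near $t_0$. By the inductive hypothesis,

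$$J[z_j](t_0)=\nabla\ell_j\cdot J[y](t_0).\tag{7}$$

The germs $e^{\mu\cdot y}$, for distinct $\mu\in\mathbb C^r$, are linearly independent over $\mathbb C$. Indeed, finitely many $\mu$ generate a free abelian group, with a basis $\mu^1,\dots,\mu^m$. No nontrivial integer combination of the $\mu^l\cdot y$ is constant, because the real germs $1,y_1,\dots,y_r$ are also independent over $\mathbb C$. By Corollary A.3 the $e^{\mu^l\cdot y}$ are algebraically independent, and the germs in question are distinct Laurent monomials in them.

Now clear denominators in the function

$$H(Y)=a_0+\sum_ja_jR(\ell_j(Y)),\qquad Y\in\mathbb R^r .$$

The result is a finite linear combination of functions $e^{\mu\cdot Y}$ that vanishes after the substitution $Y=y$. By the independence just proved, its coefficients are zero. So $H=0$ on $\mathbb R^r$.

Restrict $H$ to the line $Y=y(t_0)+\tau J[y](t_0)$. By (7), on this line $\ell_j(Y)=z_j(t_0)+\tau J[z_j](t_0)$. Condition (4) at $\tau=0$ now gives

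$$J[u](t_0)=\sum_ja_j\,J[z_j](t_0)\,\frac{R(z_j(t_0))}{z_j(t_0)}=0 .$$

This completes the induction.

It remains to check (4) for $R=\pm\tanh$. Terms with $w_j=0$ contribute nothing to its conclusion. Replacing $(a_j,w_j,b_j)$ by its negative changes neither sum, so we may assume that all $w_j>0$, and we collect terms with equal $(w_j,b_j)$. By Sussmann (1992), the constant $1$ and the functions $\tanh\circ\ell_j$ are linearly independent whenever the $\ell_j$ are nonconstant affine functions that are pairwise distinct up to sign. So all the collected coefficients vanish, and (4) holds. ∎

### A.7 Proof of Proposition 5.1 (free activations)

By Lemma A.4 and Theorem 4.2, it suffices to give a network that vanishes on an open interval in $X_{\rm nz}$ while its $J$ does not vanish identically there. In (i) and (ii), shrink the given interval so that it avoids $0$, and take $h>0$ small.

(i) Let the polynomial be $P$. If $P=az+b$ with $b\neq0$, then $f(t)-at-b$ vanishes and has $J=b/t$.

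Otherwise $P$ has degree $m\ge2$ and leading coefficient $a$. Let $\Delta$ be the forward difference with step $h$. Then $\Delta^{m-1}f(t)$ is an affine function of $t$ with linear coefficient $m!\,ah^{m-1}$. Subtracting this affine function gives a vanishing network with

$$J=\Delta^{m-1}\bigl(P(t)/t\bigr)-m!\,ah^{m-1}=\bigl((m-1)!-m!\bigr)ah^{m-1}+P(0)\,\Delta^{m-1}(1/t).$$

This rational function has a nonzero limit at infinity, so it vanishes on no interval.

(ii) The network $f(t+h)-e^{\lambda h}f(t)-b(1-e^{\lambda h})$ vanishes, and

$$J=ae^{\lambda(t+h)}\Bigl(\frac1{t+h}-\frac1t\Bigr)+b\Bigl(\frac1{t+h}-\frac{e^{\lambda h}}t\Bigr).$$

This is not identically zero, because $e^{\lambda t}$ is not a rational function.

(iii) Each network below vanishes for $t>0$.

| $f$ | Network | $J$ |
|---|---|---|
| sigmoid | $f(t)+f(-t)-1$ | $1/t$ |
| softsign, $z/(1+\lvert z\rvert)$ | $2f(2t+1)-f(t)-1$ | $1/(1+t)$ |
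| sine | $f(t)+f(t+\pi)$ | $\dfrac{\pi\sin t}{t(t+\pi)}$ |
| softplus, $\log(1+e^z)$ | $f(f(t))-f(t-\log2)-\log2$ | $\dfrac{\log(2+e^t)}{t}-\dfrac{\log(1+e^t/2)}{t-\log2}$ |

The last $J$ is unbounded as $t\to0^+$, so it is not identically zero. Finally, if $f$ is log-sigmoid, then $-f(-z)$ is softplus and has the same $J$ as a softplus vertex. The softplus witness therefore transfers. ∎

### A.8 Proof of Proposition 5.2 (finite Taylor data)

Choose distinct real numbers $w_0,\dots,w_k$. Since the Vandermonde matrix is invertible, there are $a_0,\dots,a_k$ with $\sum_ja_jw_j^m=\delta_{m1}$ for $0\le m\le k$. The network

$$\sum_ja_jf\bigl(b+w_j(t-1)\bigr)-f'(b)(t-1)$$

has the same Taylor polynomial of order $k$ at $t=1$ as the zero network. Its $J(1)$ equals $f(b)/b-f'(b)\neq0$.

For the second claim, the networks $t\mapsto f(t)$ and $t\mapsto(f(b)/b)\,t$ both have the matrix $[\,f(b)\mid0\,]$ at $t=b$, and their derivatives there differ. ∎
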